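# Disintegrated PAC-Bayesian Bounds for All Posteriors at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical PAC-Bayesian bound holds for all posteriors simultaneously, but only on average over the hypothesis. A disintegrated bound holds for one sampled hypothesis, but only for a posterior fixed before sampling. We ask whether one can draw an exact sample from every posterior, on a common probability space, so that a single bound covers all these samples. For every family of posteriors defined by divergences to an atomless prior, we determine the optimal failure probability exactly, in terms of probability generating functions. No coupling makes the Rényi bound of Viallard et al. uniform. It becomes uniform once we pay the logarithm of a Rényi divergence taken in the *reverse* direction, and this cost is necessary. For Gaussian posteriors, we give a polynomial-time sampler with the dimension-free penalty $(1+o(1))\,\mathrm{KL}$.

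## 1 Introduction

PAC-Bayesian theory (McAllester, 1998; Catoni, 2007) bounds the risk of a classifier whose weights are drawn from a *posterior* distribution. Its bounds hold on one event for *all* posteriors, so the learner may search among them without restriction. However, they only control an average over the weights. To certify one deterministic model, one can exploit the structure of the loss (e.g., Lemire Paquin et al., 2026), or use a *disintegrated* bound, which applies to a single draw from the posterior (Blanchard and Fleuret, 2007; Catoni, 2007; Rivasplata et al., 2020; Hellström and Durisi, 2020).

Viallard et al. (2024) proved a disintegrated bound whose penalty is a Rényi divergence, and thus does not depend on the drawn hypothesis. It was recently applied to majority votes (Bastian et al., 2026). This bound looks like a classical one, except that the quantifier "for all posteriors" has disappeared. The posterior must be chosen first, and the hypothesis drawn afterwards. A learner that inspects sampled networks and keeps training until it likes one is not covered. Viallard et al. note in their conclusion that the loss of uniformity is a drawback of disintegration.

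In this paper, we ask whether the quantifier can be put back. The question makes sense because the samples from different posteriors may be coupled in any way we like. To our knowledge, it has not been studied. We answer it in three steps.

*(i)* We compute the best failure probability over all couplings (Theorem 3). An optimal coupling selects every sample from a random number of prior draws.

*(ii)* We deduce that a uniform bound requires a Rényi divergence *from the prior to the posterior* to be bounded (Corollary 4). Its exact cost is logarithmic (Corollary 5), and one coupling nearly attains this cost for all posteriors, orders and confidence levels (Theorem 6).

*(iii)* For networks with Gaussian weights, we obtain a uniform bound with no dependence on the dimension (Corollary 7). The two standard couplings fail to give one (Proposition 8), but a polynomial-time coupling succeeds (Theorem 9).

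Section 2 fixes the notation. Section 3 contains the general results, and Section 4 treats Gaussian posteriors. Section 5 concludes. Complete proofs are in the Appendix.

## 2 Setting and basics

### 2.1 General notation

The hypothesis set $\mathcal H$ is a standard Borel space with a prior $P$. A posterior is a probability measure $Q\ll P$. The sample $S\sim\mathcal D^m$ consists of $m$ independent examples. For a loss with values in $[0,1]$, the true and empirical risks are $R_{\mathcal D}(h)$ and $R_S(h)$.

A deviation is measured by a measurable function $\phi(h,S)\ge0$, and we assume that
$$M_\phi=\mathbb E_{S\sim\mathcal D^m}\mathbb E_{h\sim P}\,\phi(h,S)\in(0,\infty).$$
The main example is $\phi=\exp[m\,\mathrm{kl}(R_S(h)\|R_{\mathcal D}(h))]$, where kl is the binary relative entropy. For this choice and $m\ge8$, Maurer (2004) proved that $\mathbb E_S\,\phi(h,S)\le2\sqrt m$ for every $h$.

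For $\alpha>1$, we write $\alpha'=\alpha/(\alpha-1)$. With $L=dQ/dP$, the forward and reverse Rényi divergences are
$$D_\alpha(Q\|P)=\tfrac1{\alpha-1}\ln\mathbb E_PL^{\alpha},\qquad D_\beta(P\|Q)=\tfrac1{\beta-1}\ln\mathbb E_PL^{1-\beta}.$$
For $\alpha,\beta>1$ and every measurable set $B$, Hölder's inequality gives
$$e^{-D_\beta(P\|Q)}P(B)^{\beta'}\le Q(B)\le\big(e^{D_\alpha(Q\|P)}P(B)\big)^{1/\alpha'}.\tag{1}$$
We denote by $\bar\Phi$ the standard normal tail function.

### 2.2 Classical and disintegrated bounds

The classical bound (Germain et al., 2009) states that, with probability at least $1-\delta$,
$$\forall Q,\qquad \mathbb E_{h\sim Q}\ln\phi(h,S)\le \mathrm{KL}(Q\|P)+\ln\tfrac1\delta+\ln M_\phi .$$
We recall its disintegrated counterpart, after replacing $\phi$ by $\phi^{1/\alpha'}$ in the original statement.

**Theorem 1** (Viallard et al., 2024, Th. 2). *Fix $\alpha>1$ and an algorithm $S\mapsto Q_S$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$ and $h\sim Q_S$,*
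$$\ln\phi(h,S)\le D_\alpha(Q_S\|P)+\frac{2\alpha-1}{\alpha-1}\ln\frac2\delta+\ln M_\phi .$$

## 3 Simultaneous disintegrated theorems

### 3.1 Form of a simultaneous bound

**Definition 2.** A *simultaneous draw* for a family $\mathcal F$ of posteriors is a collection $\mathbf h=(h_Q)_{Q\in\mathcal F}$ of random variables on one probability space, independent of $S$, such that $h_Q$ has law $Q$ for every $Q$.

We look for draws that satisfy, for every learning problem and every $\phi$,
$$\mathbb P\Big(\forall Q\in\mathcal F,\quad \ln\phi(h_Q,S)\le \mathrm{pen}(Q,\delta)+\ln M_\phi\Big)\ge1-\delta.\tag{2}$$
When $\mathcal F$ is uncountable, this means that the event contains a measurable event of probability at least $1-\delta$.

Equation (2) implies an ordinary disintegrated bound: if $Q_S$ is chosen from $S$ alone, say among countably many posteriors, then $h_{Q_S}$ has conditional law $Q_S$. But (2) also covers a posterior chosen after all the $h_Q$ have been inspected. In that case the selected hypothesis no longer follows its posterior, yet its bound remains valid.

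To study the best constant penalty on $\mathcal F$, we define for $p\in(0,1)$
$$\mathrm{fail}(\mathbf h,p)=\sup\ \mathbb P\big(\exists Q\in\mathcal F:\ (h_Q,S)\in E\big),\qquad \Delta(\mathcal F,p)=\inf_{\mathbf h}\ \mathrm{fail}(\mathbf h,p).$$
The probability is an outer probability. The supremum is over all $\mathcal D$, $m$ and measurable sets $E$ with $(P\otimes\mathcal D^m)(E)\le p$.

By Markov's inequality, $\mathrm{fail}(\mathbf h,p)\le\delta$ implies (2) with penalty $\ln(1/p)$. Conversely, taking $\phi=\mathbf 1_E$ shows that (2) with a constant penalty $c$ implies $\mathrm{fail}(\mathbf h,p)\le\delta$ for all $p<e^{-c}$. Computing $\Delta$ therefore amounts to computing the optimal penalty.

### 3.2 Main result: the optimal failure probability

We call a nonempty family $\mathcal F$ *invariant* if whether $Q$ belongs to $\mathcal F$ depends only on the law of $dQ/dP$ under $P$. Any family defined by constraints on Rényi divergences or $f$-divergences, in either direction, is invariant. The Neyman–Pearson function of $\mathcal F$ is
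$$g_{\mathcal F}(x)=\inf\{Q(B):\ Q\in\mathcal F,\ P(B)\ge x\}.$$
A *generating function* is a function $G(x)=\mathbb E[x^N\mathbf 1_{N<\infty}]$, where $N$ is a random variable with values in $\{1,2,\dots,\infty\}$.

**Theorem 3** (Optimal simultaneous disintegration). *For any atomless prior $P$, any invariant family $\mathcal F$ and any $p\in(0,1)$,*
$$\Delta(\mathcal F,p)=1-\max\big\{G(1-p):\ G\text{ is a generating function and }G\le g_{\mathcal F}\text{ on }[0,1)\big\}.$$
*The infimum defining $\Delta$ is attained. For every $m$, the lower bound holds for one fixed $\{0,1\}$-valued loss, with $E=\{R_S(h)=0\}$ and $m\,\mathrm{kl}(R_S(h)\|R_{\mathcal D}(h))=\ln(1/p)$ on $E$.*

*Proof sketch (see Appendix B).* If $G\le g_{\mathcal F}$, a marriage-type lemma lets every posterior select an exact sample among the same $N$ prior draws. The bound can then fail only if one of these draws is bad.

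Conversely, suppose that a simultaneous draw takes $N$ distinct values. A finely scattered random set of prior mass $x$ contains all of them with probability $\mathbb E\,x^N$. By invariance, some posterior gives this set a mass close to $g_{\mathcal F}(x)$, so $\mathbb E\,x^N\le g_{\mathcal F}(x)$. Finally, a suitable learning problem makes each of the $N$ values overfit independently with probability $p$. ∎

For a single posterior, the optimal failure probability is $1-g_{\{Q\}}(1-p)$. The price of uniformity is thus the gap between a Neyman–Pearson function and the generating functions below it. This gap can be total, because a nonzero generating function cannot vanish at $0$ faster than every power.

**Corollary 4** (When a uniform bound exists). *Let $P$ be atomless and $\mathcal F$ be invariant.*

*(i) If $\sup_{Q\in\mathcal F}D_\beta(P\|Q)=\infty$ for every $\beta>1$, then $\Delta(\mathcal F,p)=1$ for every $p$.*

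*(ii) We have $\Delta(\mathcal F,p)\to0$ as $p\to0$ if and only if the densities $dQ/dP$ are uniformly integrable and $\sup_{Q\in\mathcal F}D_\beta(P\|Q)<\infty$ for some $\beta>1$.*

In particular, no coupling makes Theorem 1 uniform, whatever the constants. This remains true on the family where $dQ/dP\le e^\eta$ and $\mathrm{KL}(P\|Q)\le\eta$, for any $\eta>0$. Indeed, this family contains the posteriors with density $e^{-\eta/x}$ on a set of small prior mass $x$ and constant density elsewhere. Their reverse Rényi divergences are unbounded as $x\to0$.

The reverse divergence is indispensable, but it is cheap.

**Corollary 5** (The optimal penalty). *Let $P$ be atomless, $\alpha>1$ and $K,K'\ge1$. For $\mathcal F=\{Q: D_\alpha(Q\|P)\le K,\ D_2(P\|Q)\le K'\}$, we have, up to factors depending only on $\alpha$,*
$$\Delta(\mathcal F,p)\asymp\min\big\{1,\ (e^Kp)^{1/\alpha'}+K'e^Kp\big\}.$$
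*For $\delta\le1/3$, the optimal constant penalty on $\mathcal F$ is*
$$K+\max\Big\{\alpha'\ln\frac1\delta,\ \ln\frac{K'}\delta\Big\}+O_\alpha(1).$$

### 3.3 A general bound for all posteriors

We now remove the need to fix $K$, $K'$, $\alpha$ or $\delta$ in advance. Let
$$\rho(Q)=\inf_{\beta>1}\big\{D_\beta(P\|Q)+\beta'\big\},\qquad t_\delta=\ln\frac{2\ln(e/\delta)}{\delta}.$$

**Theorem 6** (General simultaneous bound). *For any prior $P$, there is a simultaneous draw for all posteriors with $\rho(Q)<\infty$, depending only on $P$, with the following property. For any $\mathcal D$, $m$, $\phi$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all such $Q$ and all $\alpha>1$,*
$$\ln\phi(h_Q,S)\le\Gamma+2\ln(2+\Gamma)+\ln(4M_\phi),$$
*where*
$$\Gamma=D_\alpha(Q\|P)+\max\big\{\alpha't_\delta,\ t_\delta+\ln\rho(Q)\big\}+\alpha'\ln2 .$$

*Proof sketch (see Appendix D).* Each $h_Q$ is selected from an initial segment of one sequence of prior draws. The lengths of all the segments are driven by a single uniform random variable. Thus one event controls the lengths for all posteriors, and a union bound over the sequence concludes. ∎

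For fixed $\alpha$, this matches Corollary 5 up to an additive $O_\alpha(\ln(2+\Gamma))$. As an example, consider the Gibbs posteriors $dQ\propto e^{-f}dP$ with $0\le f\le\lambda$. They satisfy $\rho(Q)\le\lambda+1$. They can all be drawn at once, for all functions $f$, and the reverse term costs at most $\ln(\lambda+1)$.

### 3.4 Comparison with earlier work

The disintegrated bounds cited in Section 1 all fix the rule $S\mapsto Q_S$ before the draw. Clerico et al. (2025) draw an initialization first, but their bound concerns a specified gradient method. Theorem 6 places no restriction on how the posterior is found. Its leading coefficient of $\ln(1/\delta)$ is $\alpha'$, against $\alpha'+1$ in Theorem 1. That coefficient alone was already attainable for a single posterior, through (1).

The closest constructions come from channel simulation, where a sample from $Q$ is described by its index in a list of prior draws (Harsha et al., 2010; Li and El Gamal, 2018; Havasi et al., 2019; Block and Polyanskiy, 2023). Short descriptions give generalization bounds by Occam's razor (Blum and Langford, 2003). With exact samplers, however, the index is small only outside an event that depends on $Q$, and Proposition 8 shows that this matters. One can truncate the list and obtain a uniform bound immediately, but the samples then follow their posteriors only approximately. Corollary 4 says exactly when, for invariant families, both properties can hold.

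Three of our ingredients are known. The selection lemma (Lemma 10) is a case of Artstein's (1983) theorem on random sets, and is due to Border (1991) when $N$ is constant. Neyman–Pearson functions describe families of distributions in differential privacy (Dong et al., 2022). Papernot and Steinke (2022) analyze the best of a random number of trials through generating functions.

## 4 Simultaneous draws in action

### 4.1 Specialization to networks with Gaussian weights

Following Viallard et al. (2024), let $\mathcal H=\mathbb R^d$ be the weight space of an arbitrary network, and set
$$P=\mathcal N(v,\sigma^2I_d),\qquad Q_w=\mathcal N(w,\sigma^2I_d),\qquad K_w=\mathrm{KL}(Q_w\|P)=\frac{\|w-v\|^2}{2\sigma^2}.$$
We write $h_w$ for $h_{Q_w}$.

**Corollary 7.** *There is a simultaneous draw $(h_w)_{w\in\mathbb R^d}$ such that, for any $\mathcal D$, any loss in $[0,1]$, any $m\ge8$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
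$$\forall w\in\mathbb R^d,\qquad m\,\mathrm{kl}\big(R_S(h_w)\|R_{\mathcal D}(h_w)\big)\le\Gamma_w+2\ln(2+\Gamma_w)+\ln(8\sqrt m),$$
*where $\Gamma_w=\big(\sqrt{K_w}+\sqrt{t_\delta+\ln2}\big)^2+2\ln(1+\sqrt{K_w})$.*

With one prior, Corollary 6 of Viallard et al. has the right-hand side $2K_w+3\ln(2/\delta)+\ln(2\sqrt m)$, and holds for one $w$ chosen before the draw. Our bound holds for all $w$. It is smaller when $K_w$ is large, though its additive constants are worse. For a bound valid for every $\phi$, the leading square cannot be improved even for one posterior. Indeed, for $z\ge0$, some half-space has posterior mass $\bar\Phi(z)$ and prior mass at most $\exp[-(\sqrt{K_w}+z/\sqrt2)^2]$.

### 4.2 A note about the usual samplers

Two couplings of the $Q_w$ are in common use. The first is the reparametrization $h_w=w+\epsilon$, with one noise vector $\epsilon$. The second is the Poisson representation (Li and El Gamal, 2018). It takes a Poisson process $(T_i,Z_i)$ with intensity $dt\otimes P$ on $(0,\infty)\times\mathbb R^d$, and returns the point $Z_i$ minimizing $T_i/L_w(Z_i)$, where $L_w=dQ_w/dP$. Neither satisfies Corollary 7.

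**Proposition 8.** *Fix $r>0$ and restrict to $\|w-v\|\le r\sigma$.*

*(i) The reparametrization has $\mathrm{fail}(\mathbf h,p)=1$ for every $p$. Any draw that is continuous in $w$ has $\mathrm{fail}(\mathbf h,p)\ge1-2\bar\Phi(r)$ for every $p$.*

*(ii) The Poisson representation has $\mathrm{fail}(\mathbf h,e^{-r\sqrt d/5})\to1$ as $d\to\infty$.*

Thus the first coupling admits no finite penalty, and the second needs a penalty of order at least $\sqrt d$ even for bounded $K_w$.

### 4.3 A polynomial-time draw

The draw of Corollary 7 uses exponentially many prior samples. We can avoid this by building the noise in stages, as in sparse regression codes (Venkataramanan et al., 2014) and relative entropy coding (Flamich et al., 2020).

**Sampling method.** The following steps use the same stored random variables for all $w$. Their parameters are given in Appendix F.

1. Split the displacement $w-v$ into $n$ equal stages.
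2. At each stage, draw a threshold. Keep the first stored Gaussian vector whose component along $w-v$ exceeds it.
3. Return the normalized sum of the kept vectors if their indices are small enough. Otherwise start again with fresh vectors.
4. After a fixed number of unsuccessful attempts, return one stored Gaussian vector, with its sign chosen to point toward $w-v$.

Step 4 makes the method stop for every $w$, and changes the law so little that it can be corrected. One coin, common to all $w$, decides with probability $\delta/2$ to sample from a correcting distribution instead.

**Theorem 9** (Efficient simultaneous draw). *There is a universal constant $C$ such that, for every $\delta\in(0,1)$, there is a simultaneous draw $(h_w)_{w\in\mathbb R^d}$ with the following property. Let $\tau_w=\ln(16(K_w+1)/\delta)$. For any $\mathcal D$, any loss in $[0,1]$ and any $m\ge8$, with probability at least $1-\delta$, for all $w\in\mathbb R^d$,*
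$$m\,\mathrm{kl}\big(R_S(h_w)\|R_{\mathcal D}(h_w)\big)\le K_w+C\Big(\frac{K_w\ln\tau_w}{\tau_w}+\sqrt{K_w\tau_w}+\tau_w\Big)+\ln(2\sqrt m),$$
*and $h_w$ is computed with at most $d\,e^{C\tau_w}$ elementary operations on real numbers.*

For fixed $\delta$, the penalty is $(1+o(1))K_w$ as $K_w\to\infty$. The running time is linear in $d$ and polynomial in $K_w$ and $1/\delta$.

This draw also addresses the risk of unknowingly sampling a bad hypothesis, raised by Viallard et al. The coin is observed. When it selects the sampling method, the bound holds with probability at least $1-\delta/2$ over $S$ alone, for *any* stored values fixed independently of $S$. A third party can therefore check the certificate from the stored vectors and the indices, without trusting that the noise was drawn honestly.

## 5 Conclusion and future works

Disintegration does not have to give up uniformity over posteriors. For families defined by divergences, Theorem 3 gives the exact price of keeping it. The price is infinite when posteriors may put too little mass where the prior has some. Otherwise, it is logarithmic in a reverse Rényi divergence. For Gaussian posteriors, it is of lower order than the KL divergence, even under a polynomial-time constraint.

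Two questions remain. First, our lower bounds use a loss that separates arbitrarily close hypotheses, so a draw tailored to one architecture may do better. Second, the exponent in Theorem 9 is not optimized, and we have not tested the method on networks. We do not know whether the overhead $K_w\ln\tau_w/\tau_w$ can be removed in polynomial time.

## Appendix A: Three lemmas

**Lemma 10** (Selection). *Let $Z_1,Z_2,\dots$ have law $P$, let $N$ have generating function $G$, and let $V$ be uniform on $[0,1]$, all independent. Suppose that $G(P(B))\le Q(B)$ for every measurable $B$. Then there is a measurable function $h$ of these variables that has law $Q$ and belongs to $\{Z_1,\dots,Z_N\}$ whenever $N<\infty$.*

*Proof.* Let $\Sigma_n$ be the set of measurable maps from $\mathcal H^n$ to the probability simplex of $\mathbb R^n$. It is convex and weakly compact in $L^2(P^n;\mathbb R^n)$. Hence $\Sigma=\prod_n\Sigma_n$ is convex and compact. For $s\in\Sigma$, define the measure
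$$\nu_s(A)=\sum_{n\ge1}\mathbb P(N=n)\int\sum_{i\le n}s^n_i(z)\mathbf 1_A(z_i)\,dP^n(z).$$
The series converges uniformly in $s$, so $s\mapsto\nu_s(A)$ is affine and continuous.

Let $f\ge0$ be bounded and measurable. The rule $s$ that selects the first minimizer of $f(z_i)$ satisfies
$$\int f\,d\nu_s=\int_0^\infty G(P(f>t))\,dt\le\int_0^\infty Q(f>t)\,dt=\int f\,dQ.\tag{3}$$

Given sets $A_1,\dots,A_k$, the vectors $(\nu_s(A_j)-Q(A_j))_{j\le k}$ form a compact convex subset of $\mathbb R^k$. If it missed $(-\infty,0]^k$, separation would give coefficients $c_j\ge0$ such that $f=\sum_jc_j\mathbf 1_{A_j}$ contradicts (3). Thus the closed sets $\{s:\nu_s(A)\le Q(A)\}$ have the finite intersection property, and some $s$ satisfies $\nu_s\le Q$.

When $N<\infty$, use $V$ to select $Z_i$ with probability $s_i^N(Z_1,\dots,Z_N)$. When $N=\infty$, use $V$ to sample from $(Q-\nu_s)/\mathbb P(N=\infty)$. ∎

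For atomless $P$, we identify $(\mathcal H,P)$ with $[0,1)$ under Lebesgue measure by a Borel isomorphism (Kechris, 1995, Th. 17.41). The *cells of level $k$* are the $2^k$ dyadic intervals.

**Lemma 11** (Counting). *Let $P$ be atomless and $\mathbf h$ be a simultaneous draw. Let $X_1,X_2,\dots$ be random points on the probability space of $\mathbf h$ that always belong to $\{h_Q:Q\in\mathcal F\}$. If $G$ is the generating function of their number $N$ of distinct values, then $\mathrm{fail}(\mathbf h,p)\ge1-G(1-p)$.*

*Proof.* Take the disjoint union of the sets $\{0,1\}^{2^k}$ as example space. For $z\in\{0,1\}^{2^k}$, let the loss of $h$ be the coordinate of $z$ indexed by the level-$k$ cell of $h$. Fix $m$. Let $\mathcal D_k$ make the $2^k$ coordinates independent Bernoulli variables with mean $q=1-p^{1/m}$.

Then $R_{\mathcal D_k}(h)=q$ for all $h$. The cells have zero empirical risk independently, each with probability $p$. The set $E=\{R_S(h)=0\}$ therefore has measure $p$, and $m\,\mathrm{kl}(0\|q)=\ln(1/p)$.

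If $N_k$ is the number of level-$k$ cells containing some $X_i$, then
$$\mathbb P\big(\exists i:(X_i,S)\in E\big)=1-\mathbb E(1-p)^{N_k}.$$
Since $N_k\uparrow N$, the right-hand side tends to $1-G(1-p)$. ∎

**Lemma 12** (A sufficient number of draws). *Let $T:(0,1)\to[1,\infty)$ be non-increasing, and let $r<\infty$. Suppose that $\rho(Q)\le r$, and that $Q(A)\ge u$ implies $P(A)\ge1/T(u)$. For $U$ uniform on $(0,1)$, let*
$$N=\big\lceil\max\{T(U/2),\ rT(1/2)\}\big\rceil .$$
*Then $\mathbb E\,P(B)^N\le Q(B)$ for every measurable $B$.*

*Proof.* Let $x=P(B)$ and $q=Q(B^c)$. We may assume $x>0$ and $q>0$.

Suppose first that $q\le1/2$. On the event $U\le2q$, we have $N\ge T(q)\ge1/(1-x)$, so $x^N\le1/e$. Hence
$$\mathbb E\,x^N\le1-2q(1-1/e)\le1-q=Q(B).$$

Suppose now that $q>1/2$, and write $T_0=T(1/2)$. Then $x\le1-1/T_0\le e^{-1/T_0}$. By (1), for every $\beta>1$,
$$Q(B)\ge e^{-D_\beta(P\|Q)}x^{\beta'}\ge x^{T_0(D_\beta(P\|Q)+\beta')}.$$
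Optimizing over $\beta$ gives $Q(B)\ge x^{rT_0}\ge x^N$. ∎

## Appendix B: Proof of Theorem 3

The laws on $\{1,2,\dots,\infty\}$ form a compact set, and $G(x)$ is continuous in the law for each $x<1$. The constraint set is closed and contains $G=0$. Hence the maximum exists.

**Upper bound.** Let $G\le g_{\mathcal F}$ on $[0,1)$. For $Q\in\mathcal F$, we have $G(P(B))\le Q(B)$ for all $B$; when $P(B)=1$, this follows from $Q\ll P$. Apply Lemma 10 to every $Q\in\mathcal F$, with the same variables $N$, $(Z_i)$ and $V$.

Let $E$ have measure at most $p$, and let $E_S=\{h:(h,S)\in E\}$. If $N<\infty$ and none of $Z_1,\dots,Z_N$ lies in $E_S$, then no $h_Q$ does. Since $G$ is convex and non-decreasing, this event has probability
$$\mathbb E_S\,G(1-P(E_S))\ge G(1-p).$$

**Lower bound.** Let $L_Q^\uparrow$ be the non-decreasing rearrangement of $dQ/dP$ on $[0,1)$. By the Neyman–Pearson lemma, $g_{\{Q\}}(x)=\int_0^xL_Q^\uparrow$. This function is convex, non-decreasing and $[0,1]$-valued, hence $(1-b)^{-1}$-Lipschitz on $[0,b]$. So the infimum $g_{\mathcal F}$ is continuous on $[0,1)$.

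Let $B$ be a finite union of cells. Some permutation $\psi$ of the cells of one level maps $B$ onto $[0,P(B))$. For $Q\in\mathcal F$, the posterior with density $L_Q^\uparrow\circ\psi$ belongs to $\mathcal F$ by invariance, and it gives $B$ the mass $g_{\{Q\}}(P(B))$. There are countably many such sets $B$. We can therefore choose a countable $\mathcal F_0\subset\mathcal F$ such that, for all of them,
$$\inf_{Q\in\mathcal F_0}Q(B)=g_{\mathcal F}(P(B)).$$
Any simultaneous draw then satisfies
$$\mathbb P(\forall Q\in\mathcal F_0,\ h_Q\in B)\le g_{\mathcal F}(P(B)).\tag{4}$$

Let $N$ be the number of distinct values among $(h_Q)_{Q\in\mathcal F_0}$, with generating function $G$. Let $N_k$ be the number of level-$k$ cells that these values occupy. Fix $x\in[0,1)$. Form $B_k$ by keeping each level-$k$ cell with probability $x$, independently of the other cells and of the draw. Averaging (4) over $B_k$ gives
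$$\mathbb E\,x^{N_k}\le\mathbb E\,g_{\mathcal F}(P(B_k)).$$
As $k\to\infty$, we have $N_k\uparrow N$, and $P(B_k)\to x$ in probability. Hence $G(x)\le g_{\mathcal F}(x)$, so $G$ is admissible in the maximum. Lemma 11 gives $\mathrm{fail}(\mathbf h,p)\ge1-G(1-p)$, with the loss and the event described in the theorem. ∎

## Appendix C: Proofs of Corollaries 4 and 5

**Corollary 4.** *(i)* Suppose that $\Delta(\mathcal F,p)<1$. Then some nonzero generating function lies below $g_{\mathcal F}$. So $g_{\mathcal F}(x)\ge cx^n$ on $[0,1]$ for some $c\in(0,1]$ and $n\ge2$.

Take $Q\in\mathcal F$ with density $L$, take $\lambda>0$, and let $x=P(L\le\lambda)$. Then $cx^n\le Q(L\le\lambda)\le\lambda x$, so
$$P(L\le\lambda)\le(\lambda/c)^{1/(n-1)}.$$
Integrating this tail bounds $\mathbb E_PL^{-s}$ uniformly on $\mathcal F$, for each $0<s<1/(n-1)$. Hence $D_{1+s}(P\|Q)$ is bounded on $\mathcal F$.

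*(ii)* Uniform integrability is equivalent to $g_{\mathcal F}(1-p)\to1$ as $p\to0$. Necessity thus follows from *(i)* and from $\Delta(\mathcal F,p)\ge1-g_{\mathcal F}(1-p)$.

For sufficiency, both $r=\sup_{Q\in\mathcal F}\rho(Q)$ and $T(u)=1/\inf\{P(A):Q\in\mathcal F,\ Q(A)\ge u\}$ are finite. Lemma 12 gives a finite $N$ whose generating function satisfies $G\le g_{\mathcal F}$. Since $N$ is finite, $G(1-p)\to1$. ∎

**Corollary 5.** *Upper bound.* By (1), Lemma 12 applies with $T(u)=e^Ku^{-\alpha'}$ and $r=K'+2$. For $c>0$, direct integration gives $\mathbb E\min\{1,cU^{-\alpha'}\}\le\alpha c^{1/\alpha'}$. Therefore
$$\Delta(\mathcal F,p)\le\mathbb E\min\{1,Np\}\le2\alpha(e^Kp)^{1/\alpha'}+2^{\alpha'}(K'+3)e^Kp .$$

*First lower bound.* Take a set $A$ with $P(A)=y=e^{-K}$. Let $Q$ have constant density on $A$ and on $A^c$, with $Q(A^c)=e^{-K'}$. Its density is at most $e^K$. Moreover,
$$e^{D_2(P\|Q)}=\frac{y^2}{1-e^{-K'}}+(1-y)^2e^{K'}\le y+(1-y)e^{K'}\le e^{K'}.$$
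So $Q\in\mathcal F$, and every admissible $G$ satisfies $G(1-y)\le e^{-K'}$.

If $p>y$, then $G(1-p)\le1/e$. If $p\le y$, set $s=\ln(1-p)/\ln(1-y)\in[p/(2y),1]$. Jensen's inequality gives $G(1-p)\le G(1-y)^s\le\exp(-K'e^Kp/2)$. Hence
$$\Delta(\mathcal F,p)\ge\min\{1-1/e,\ 1-\exp(-K'e^Kp/2)\}.$$

*Second lower bound.* Take a set $A$ with $P(A)=p$, and let
$$Q=(1-q)P+qP(\cdot\mid A),\qquad q=\min\{1/2,\ (e^{K/\alpha'}-1)p^{1/\alpha'}\}.$$
Its density satisfies $L\ge1/2$ and $\|L\|_{L^\alpha(P)}\le1+qp^{-1/\alpha'}\le e^{K/\alpha'}$. So $Q\in\mathcal F$, and
$$\Delta(\mathcal F,p)\ge Q(A)\ge\min\{1/2,\ (1-e^{-1/\alpha'})(e^Kp)^{1/\alpha'}\}.$$

These three estimates give the order of $\Delta$. Solving each of them for $\ln(1/p)$ at level $\delta\le1/3$ gives the penalty. ∎

## Appendix D: Proofs of Theorem 6 and Corollary 7

**Theorem 6.** Let $U$, $V$ and $(Z_i)$ be independent, with the laws used in Lemmas 10 and 12. For each $Q$ with $\rho(Q)<\infty$, set
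$$T_Q(u)=\frac1{\inf\{P(A):Q(A)\ge u\}},\qquad n_Q=\max\{T_Q(U/2),\ \rho(Q)T_Q(1/2)\}.$$
These are finite because $Q\ll P$. Lemmas 10 and 12 give a variable $h_Q=Z_{I_Q}$ of law $Q$, with $I_Q\le\lceil n_Q\rceil\le2n_Q$. By (1), for every $\alpha>1$,
$$n_Q\le e^{D_\alpha(Q\|P)}\,2^{\alpha'}\max\{U^{-\alpha'},\rho(Q)\}.\tag{5}$$

Let $\omega(i)=2i(1+\ln i)^2$, so that $\sum_{i\ge1}1/\omega(i)\le1$. The variable
$$\Xi=\sum_{i\ge1}\frac{\phi(Z_i,S)}{M_\phi\,\omega(i)}$$
has mean at most $1$ and is independent of $U$. Let $\delta_0=e^{-t_\delta}$, and consider the event $\{U\ge\delta_0,\ \Xi\le U/\delta_0\}$. By Markov's inequality, its complement has probability at most
$$\delta_0+\int_{\delta_0}^1\frac{\delta_0}u\,du=\delta_0\ln(e/\delta_0)\le\delta.$$
The last step uses $\ell+\ln(2\ell)\le2\ell$ for $\ell=\ln(e/\delta)$.

On this event, (5) and $\delta_0\le U\le1$ give $(U/\delta_0)\,n_Q\le e^\Gamma$ for all $Q$ and $\alpha$. Thus both $n_Q$ and $\Xi\,n_Q$ are at most $e^\Gamma$. We conclude that
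$$\frac{\phi(h_Q,S)}{M_\phi}\le\Xi\,\omega(I_Q)\le4\,\Xi\,n_Q(2+\ln n_Q)^2\le4e^\Gamma(2+\Gamma)^2 .\qquad∎$$

**Corollary 7.** The Rényi divergence of order $\alpha$ between $Q_w$ and $P$ equals $\alpha K_w$ in both directions. For $a,b\ge0$, we have $\inf_{\alpha>1}(\alpha a+\alpha'b)=(\sqrt a+\sqrt b)^2$. Hence $\rho(Q_w)=(1+\sqrt{K_w})^2$. Also,
$$\Gamma\le\alpha K_w+\alpha'(t_\delta+\ln2)+\ln\rho(Q_w),$$
and the infimum of the right-hand side over $\alpha$ is $\Gamma_w$. Apply Theorem 6 with $M_\phi\le2\sqrt m$. ∎

## Appendix E: Proof of Proposition 8

We may take $v=0$ and $\sigma=1$.

*(i)* The reparametrization takes infinitely many values on a countable set of means, so Lemma 11 gives the first claim.

For the second, fix $w$ with $\|w\|=r$. Any coupling satisfies $\mathbb P(h_w\ne h_{-w})\ge1-2\bar\Phi(r)$, which is the total variation distance between $Q_w$ and $Q_{-w}$. On this event, a continuous draw maps the ball onto a connected set with more than one point. It therefore takes infinitely many values on a countable dense subset of the ball. Lemma 11 concludes.

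*(ii)* For fixed $w$, the minimum of $T_i/L_w(Z_i)$ is a standard exponential variable. Let $w_i=rZ_i/\|Z_i\|$, so that $L_{w_i}(Z_i)=e^{r\|Z_i\|-r^2/2}$. Set $n=e^{r\sqrt d/4}$. By Mecke's formula, the expected number of points with $T_i\le n$ and $h_{w_i}\ne Z_i$ is at most
$$\int_0^n t\ \mathbb E\,e^{r^2/2-r\|Z\|}\,dt\le\frac{n^2}2\,e^{r^2-r\sqrt{d-1}},$$
where $Z\sim P$. We used Gaussian concentration and $\mathbb E\|Z\|\ge\sqrt{d-1}$.

The right-hand side tends to $0$. With probability tending to $1$, the points $h_{w_i}$ thus take at least $n/2$ distinct values. Since $ne^{-r\sqrt d/5}\to\infty$, Lemma 11 concludes. ∎

## Appendix F: Proof of Theorem 9

Take $v=0$ and $\sigma=1$. All implied constants are universal. Assign to $w$ the level $j=\lfloor K_w\rfloor+1$, and set
$$\tau=\ln\frac{16j}\delta,\qquad n=\lceil j/\tau\rceil\le j,\qquad A=\sqrt{2j/n}\le\sqrt{2\tau},\qquad \Theta=\frac{j\ln\tau}\tau+\sqrt{j\tau}+\tau .$$
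Let $a=\|w\|/\sqrt n\le A$. For each level, we store independent random variables for $j+2$ attempts of $n$ stages each. A stage has a standard normal variable $Z$, a standard exponential variable $Y$, and standard Gaussian vectors $\xi_1,\xi_2,\dots$ in $\mathbb R^d$. We also store one further standard Gaussian vector $\xi_*$.

**Step 1: one stage is exact.** For $w\ne0$, let $e=w/\|w\|$ and $\theta=a+Z-Y/a$. Let $I$ be the first index with $\langle\xi_I,e\rangle\ge\theta$. For $w=0$, let $I=1$.

The threshold $\theta$ is the auxiliary variable of slice sampling (Neal, 2003). Writing $\varphi$ for the standard normal density, the pair $(a+Z,\theta)$ has density
$$\varphi(x-a)\,a\,e^{-a(x-\theta)}\mathbf 1_{x\ge\theta}=\varphi(x)\,a\,e^{a\theta-a^2/2}\mathbf 1_{x\ge\theta}.$$
Given $\theta$, the variable $a+Z$ is thus a standard normal conditioned to exceed $\theta$. So is $\langle\xi_I,e\rangle$, and the components of $\xi_I$ orthogonal to $e$ are unaffected. Hence $\xi_I\sim\mathcal N(w/\sqrt n,I_d)$. The sum of the $n$ selected vectors of an attempt, divided by $\sqrt n$, has law $Q_w$.

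**Step 2: the indices are small.** Let $\Psi=-\ln\bar\Phi$. This function is increasing. It satisfies $0\le\Psi''\le1$, since it is convex and $1-\Psi''(x)$ is the variance of a standard normal conditioned to exceed $x$. As $\Psi'(0)<1$, we get $\Psi'(A)\le A+1$, and
$$\Psi(A)=A^2/2+\ln(\sqrt{2\pi}\,\Psi'(A))\le A^2/2+\ln(3(A+1)).$$

Given $\theta$, the index $I$ is geometric with mean $e^{\Psi(\theta)}$. Moreover,
$$\Psi(\theta)\le\Psi(A+Z)\le\Psi(A)+\Psi'(A)Z+Z^2/2.$$
For $0<s\le1/2$, Jensen's inequality and a Gaussian integral give
$$\ln\mathbb E\,I^s\le s\Psi(A)+\tfrac12\ln\tfrac1{1-s}+\tfrac{s^2(A+1)^2}{2(1-s)}\le s(\Psi(A)+1)+s^2(A+1)^2.\tag{6}$$
This bound also holds for $w=0$.

Taking $s=1/2$ in (6), we find $J=e^{O(\tau)}$ such that $\mathbb P(I>J)\le e^{-2\tau}$. Next, take $s=\min\{1/2,\sqrt{\tau/j}\}$, and set
$$\Lambda=n(\Psi(A)+1)+sn(A+1)^2+\tau/s.$$
By (6) and Markov's inequality, the independent indices $I_1,\dots,I_n$ of an attempt satisfy $\mathbb P(\sum_l\ln I_l>\Lambda)\le e^{-\tau}$. Since $nA^2/2=j$, $n(A+1)^2\le6j$ and $n\ln\tau=O(\Theta)$, we have $\Lambda\le j+O(\Theta)$.

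Call an attempt *successful* if all its indices are at most $J$ and $\sum_l\ln I_l\le\Lambda$. An attempt fails with probability at most $e^{-\tau}+ne^{-2\tau}\le\varepsilon$, where $\varepsilon=\delta/8$.

**Step 3: the law can be made exact.** Return the output of the first successful attempt. If all $j+2$ attempts fail, return $\xi_*$ when $\langle\xi_*,w\rangle\ge0$, and $-\xi_*$ otherwise. Let $\hat Q_w$ be the law of the result.

Conditioned on success, the law of an attempt is at most $Q_w/(1-\varepsilon)$. On the half-space $\langle x,w\rangle\ge0$, we have $dQ_w/dP\ge e^{-K_w}$. So the law of the fallback is at most $2e^jQ_w$. Since $2e^j\varepsilon^{j+2}\le\varepsilon$,
$$\hat Q_w\le\Big(\frac1{1-\varepsilon}+\varepsilon\Big)Q_w\le\frac{Q_w}{1-\delta/2}.$$

Toss one independent coin, common to all $w$. With probability $1-\delta/2$, let $h_w$ be the result above. Otherwise, use an independent uniform variable to draw $h_w$ from the probability measure
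$$\tfrac2\delta\big(Q_w-(1-\delta/2)\hat Q_w\big).$$
Each $h_w$ then has law exactly $Q_w$. On the first outcome of the coin, computing $h_w$ takes $O((j+2)nJd)=d\,e^{O(\tau)}$ operations, because each scan can stop at $J$.

**Step 4: the bound.** The number of integer vectors $(i_1,\dots,i_n)$ with all $i_l\ge1$ and $\sum_l\ln i_l\le\Lambda$ is at most
$$e^{(1+1/\tau)\Lambda}\Big(\sum_{i\ge1}i^{-1-1/\tau}\Big)^n\le e^{(1+1/\tau)\Lambda}(1+\tau)^n .$$
Count the $j+2$ attempts and the two fallback vectors. On the first outcome of the coin, all the $h_w$ of level $j$ lie in a list of $C_j$ vectors, with $\ln C_j\le j+O(\Theta)$. This list depends only on the stored vectors.

Fix the stored vectors. We apply Maurer's inequality, Markov's inequality and a union bound with weights $1/(j(j+1)C_j)$. With probability at least $1-\delta/2$ over $S$, every vector $h$ in the list of every level $j$ satisfies
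$$m\,\mathrm{kl}(R_S(h)\|R_{\mathcal D}(h))\le\ln\frac{2j(j+1)C_j}\delta+\ln(2\sqrt m)\le j+O(\Theta)+\ln(2\sqrt m).$$
Finally, $j\le K_w+1$ and $\tau\le\tau_w\le\tau+\ln2$. Intersecting this event with the first outcome of the coin proves the theorem. ∎
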